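# Sparse Variance Reduction with Subpolynomial Overhead for the Overlapping Group Lasso, Graph Total Variation and Univariate Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a separable penalty, a variance-reduced step on sparse data costs about as much as reading one example. With a non-separable penalty, the standard methods give up either this cost or the guarantee of a linear rate. We show that both can be kept, up to a subpolynomial factor, for the overlapping group lasso with arbitrary overlaps, anisotropic total variation on any graph, and univariate trend filtering of fixed order. Consider $n$ smooth convex losses of total sparsity $S$, a ridge term giving condition number $\kappa$, and such a penalty of size $N$. Our method reaches accuracy $\varepsilon$ with high probability in expected time $(S+N)^{1+o(1)}(1+\sqrt{\kappa/n})$. The bound counts real arithmetic operations and assumes that $\log(1/\varepsilon)$ and the logarithms of the input magnitudes are subpolynomial in $S+N$. It requires no error bound, non-degeneracy or limit on the number of overlaps.

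## 1 Introduction

Accelerated variance-reduced methods minimize a smooth, strongly convex average of $n$ terms in about $1+\sqrt{\kappa/n}$ passes over the data. For the common regularization level $\kappa\approx n$, this is nearly linear time.

Penalties that couple coordinates break this picture. Their proximal operator changes the whole iterate, even when the sampled example has a handful of nonzeros. Pedregosa, Fatras and Casotto (2019) restored sparse steps by splitting the penalty into block-separable parts. Their linear rate, however, assumes that one proximal term is smooth. This excludes their three motivating examples: the overlapping group lasso, total variation and trend filtering. Their cost also grows with the number of overlaps. The question left open is whether these penalties make a sparse finite sum substantially harder to minimize.

Our **main contribution** is to show that they do not. We obtain the running time of the smooth case, up to a subpolynomial factor, with the size of the penalty counted as part of the input.

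The method never evaluates the proximal operator of the penalty. It alternates stochastic steps with small corrections of the penalty's dual variables. One potential function measures the progress of both, so each correction is paid for by the decrease it produces. To find corrections for Euclidean group norms, we build a dynamic data structure for $\ell_\infty$ regression with two variables per row.

- *Method.* §2 describes the penalties and the algorithm.
- *Related work.* §3 compares running times and credits the tools we use.
- *Analysis.* §4 states the results. All proofs are in the appendices.

### 1.1 Definitions and notation

We write $\|\cdot\|$ for the Euclidean norm, $\varphi^*$ for the Fenchel conjugate, and $\mathrm{prox}_{\gamma\varphi}(y)$ for the minimizer of $\varphi+\|\cdot-y\|^2/(2\gamma)$. Time counts arithmetic operations, comparisons and square roots on real numbers.

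## 2 Methods

We consider

$$\min_{x\in\mathbb R^p}\ \mathcal P(x)=\frac1n\sum_{i=1}^n\psi_i(x)+\frac\mu2\|x\|^2+h(x),\tag{OPT}$$

where $\psi_i$ is convex, $L$-smooth and depends only on a set $S_i$ of $s_i\ge1$ coordinates. Put $S=\sum_is_i$ and $\kappa=L/\mu$. The penalty is given in dual form:

$$h(x)=\max\{\langle u,Kx-c\rangle:\ u\in\mathcal U_1\times\dots\times\mathcal U_m,\ J^\top(u-u^0)=0\}.\tag{1}$$

Each $\mathcal U_j$ is compact and is defined by at most three inequalities $\sigma(u_j)\ge0$. Each $\sigma$ is a concave polynomial of degree at most two, with $\sigma\le1$ on $\mathcal U_j$ and $\sigma(u_j^0)\ge\sigma_0>0$.

The columns of $[K\ J]$ are called *nodes*, and those of $J$ are *auxiliary*. Block $u_j$ *touches* the nodes in which its rows have a nonzero entry. Let $N$ be the number of nodes plus the size of the sparse description (1), and let $M=S+N$. We treat two classes.

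- **Pairwise penalties.** Every block has dimension at most two and touches at most two nodes. Every auxiliary node is the only nonzero position of some row of $[K\ J]$.
- **Narrow penalties of width $\tau$.** Every block has dimension at most $\tau$. We are given a tree decomposition of the nodes with $O(N)$ bags of size at most $\tau$, such that the nodes touched by any block lie in one bag.

The *overlapping group lasso* $\sum_G\lambda_G\|x_G\|$ is pairwise for every family of groups, with $N=O(p+\sum_G|G|)$. Indeed,

$$\|x_G\|=\max\Big\{\sum_{v\in G}a_vx_v:\ a_v^2\le b_v\le2,\ \sum_{v\in G}b_v=1\Big\}.$$

The block $(a_v,b_v)$ touches $v$ and one auxiliary node for $G$, and $(0,1/|G|)$ is strictly feasible. Replacing $a_v^2$ by $|a_v|$ gives $\ell_\infty$ groups.

*Graph total variation* $\sum\lambda_{vw}|x_v-x_w|$ is pairwise, with $\mathcal U_j=[-1,1]$. Sums of pairwise penalties are pairwise. *Trend filtering* of order $d$ on a line is narrow with $\tau=d+2$.

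### 2.1 The subproblem and its potential

We run an accelerated proximal point method on $\mathcal P$ with step size $\gamma=n/L$. Let $q=\sqrt{n/(n+\kappa)}$, start from $x=v=0$, and iterate

$$y=\frac{x+qv}{1+q},\qquad x^+\approx\mathrm{prox}_{\gamma\mathcal P}(y),\qquad v^+=(1-q)v+qy+\frac{x^+-y}{q}.\tag{2}$$

Divide the proximal problem by $\mu+L/n$ and rescale $K,c,y$ accordingly. It becomes

$$\min_x\ F(x)=\sum_{i=1}^n\varphi_i(x)+h(x)+\tfrac12\|x-y\|^2,\tag{SUB}$$

with every $\varphi_i$ convex and $1$-smooth.

A *state* consists of memory terms $\alpha_i$ supported on $S_i$ and a vector $u$ feasible in (1). Its primal point and dual objective are

$$x=y-\sum_i\alpha_i-K^\top u,\qquad \mathcal D=\sum_i\varphi_i^*(\alpha_i)+\langle c,u\rangle+\tfrac12\|x\|^2-\tfrac12\|y\|^2 .$$

For $\theta>0$, let $\Phi_j=\sum_\sigma(-\log\sigma+\theta/\sigma)\ge0$, summed over the constraints of $\mathcal U_j$. For a weight $t>0$, the potential is

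$$V=\mathcal D-\min\mathcal D+t\sum_j\Phi_j(u_j)\ \ge0 .$$

We view $z=(x,u)$ as a list of $p+m$ blocks $z_e$, each with a function $f_e$ and a matrix $B_e$.

- For $z_e=x_v$, let $f_e=x_v^2/(2t)$ and let $B_e$ be the unit row vector of node $v$.
- For $z_e=u_j$, let $f_e=\langle c_j,u_j\rangle/t+\Phi_j(u_j)$ and $B_e=[K_j\ J_j]$.

A direction $d$ with $\sum_eB_e^\top d_e=0$ preserves the linear constraints while keeping $\alpha$ fixed. Along it, $V/t$ changes exactly as $\sum_ef_e(z_e)$ does.

### 2.2 Finding corrections

A *row* is an affine function of a vector $\pi$ indexed by the nodes. A *combination* of rows is a sum $\sum d_RR$ with $\sum|d_R|\le1$. For a finite set $\mathcal R$ of rows, put
$$\mathrm{val}(\mathcal R)=\min_\pi\max_{R\in\mathcal R}|R(\pi)|.$$
By linear programming duality, this is the largest constant function that is a combination of $\mathcal R$.

The algorithm stores a copy $\bar z$ of $z$, which may be out of date. Let $\|\cdot\|_e$ be the norm given by $\nabla^2f_e(\bar z_e)$. The *generators* of block $e$ are an orthonormal basis for this norm, together with the coordinate vectors scaled to norm one. Each generator $g$ gives a *base row*

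$$R_g(\pi)=\big\langle g,\ B_e\pi-\nabla f_e(\bar z_e)/\nu\big\rangle,$$

with $\nu$ fixed below. An *update* replaces the base rows of one block.

**Definition 1.** A *row hierarchy with overhead $Q$* maintains at most $Q$ layers of derived rows over the base rows, with these properties.

1. Each derived row is a stored combination of at most $Q$ rows of lower layers. It lies *above* these rows, and above everything they lie above. No row is modified, and a row is removed only after all rows above it.
2. At most $Q$ rows lie above any base row.
3. After initialization and after each update, it exhibits a derived row equal to a constant $C$, with $\mathrm{val}(\text{base rows})\le Q\max\{1,|C|\}$.
4. Initialization takes expected time $O(NQ)$ and updates take expected amortized time $O(Q)$, even if chosen adaptively.

Take $Q$ at least as large as every block dimension, and set $\nu=1/(2Q^2)$ and $\delta=\nu/8$. Unfolding a row into generators gives a direction $d$ with $\sum_e\|d_e\|_e\le1$. For the constant row,

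$$\sum_eB_e^\top d_e=0,\qquad\sum_e\langle\nabla f_e(\bar z_e),d_e\rangle=-\nu C.\tag{3}$$

A *move* is the step $z\leftarrow z+\delta\,\mathrm{sign}(C)\,d$.

### 2.3 Sparse implementation

A move can be dense, so it is applied lazily. Every row carries a *pending* scalar, initially zero. The difference $z-\bar z$ is the sum of the unfolded directions weighted by these scalars. A move changes one scalar.

- To *push* a derived row, distribute its scalar to the rows it combines and reset it to zero. Rows are pushed before they are removed.
- To *refresh* a block, push all rows above its base rows, from the top down. Then absorb the scalars of its base rows into $\bar z_e$, so that $\bar z_e=z_e$, and update the hierarchy.

Whenever a scalar exceeds $\delta/(4Q^2)$ in absolute value, we push its row or, for a base row, refresh its block.

> **Algorithm 1** (solver for (SUB))
>
> **Input:** $y$, an integer $I$, and a bound $\Delta\ge1$ on the initial value of $\mathcal D-\min\mathcal D$.
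>
> Set $\alpha_i=\nabla\varphi_i(y)$, $u=u^0$ and $\theta=2^{-I}\sigma_0$.
>
> **For** each stage $t=\Delta,\Delta/2,\dots,2^{-I}\Delta$, set $\bar z=z$, build the hierarchy, and repeat $12n$ times:
>
> 1. While $|C|\ge1$, make a move.
> 2. Draw $i$ uniformly and set $\alpha_i^+=\frac12(\alpha_i+\nabla\varphi_i(\bar x))$.
> 3. Subtract $\alpha_i^+-\alpha_i$ from $\bar x$, and hence from $x$. Set $\alpha_i\leftarrow\alpha_i^+$ and refresh the coordinates in $S_i$.
>
> **Return** $x$.

## 3 Related work

Table 1 compares guarantees when $S$, $N$ and $\kappa$ are all of order $n$.

| Method | Time to high accuracy |
|---|---|
| VR-TOS (Pedregosa et al., 2019) | sublinear guarantee for these penalties |
| SAGA (Defazio et al., 2014) † | $n^2$ |
| Mini-batch Katyusha (Allen-Zhu, 2018) † | $n^{3/2}$ |
| This work (pairwise or bounded-width penalties) | $n^{1+o(1)}$ |

*Table 1. Logarithmic factors are omitted. Methods marked † are granted an exact proximal operator in time $O(N)$.*

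Much work addresses a single proximal step. Mairal et al. (2011) use network flows for $\ell_\infty$ groups, and Dai and Robinson (2022) study inexact steps for Euclidean groups. As the table shows, even a linear-time proximal step leaves a polynomial gap in the standard bounds. Linear rates for splitting are known locally under conditions such as strict complementarity (Ding et al., 2026). Our bound is global and has no such condition.

Our stochastic step is the damped dual step of SDCA and MISO (Shalev-Shwartz and Zhang, 2013; Lin et al., 2015). The outer loop follows Lin et al. (2015) and Frostig et al. (2015). The moves follow the $\ell_1$ interior point method of Chen et al. (2022). Amortizing such moves over a changing problem is due to van den Brand et al. (2023).

For ordinary networks, Definition 1 is a form of the dynamic min-ratio cycle problem, solved by Chen et al. (2024) and simplified by Kyng et al. (2026). Euclidean groups produce rows with arbitrary coefficient ratios, which that problem does not cover. From these works we borrow the alternation of vertex and edge reduction and the greedy spanner with a usage cap. We also use nearest-neighbor lists in the style of Thorup and Zwick (2005), partitions of unity as in Lipschitz extension (Lee and Naor, 2005), and barycentric spanners (Awerbuch and Kleinberg, 2008).

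Interior point methods also exist for small treewidth (Dong et al., 2021) and for two-sparse sums (arXiv:2612.06765). They impose the structure on the whole objective, whereas our sets $S_i$ are arbitrary.

## 4 Analysis

**Assumption 1: Regularity.** The $\psi_i$ are as in §2, $\nabla\psi_i$ can be evaluated in time $O(s_i)$, $\mu>0$, and $h$ has the form (1).

**Assumption 2: Magnitudes.** We know a number $W\ge M$ with $\log W=M^{o(1)}$. It bounds $L$, $\mu$, all $\|\nabla\psi_i(0)\|$, the numbers describing (1), and the norms of the points of each $\mathcal U_j$. It also bounds the reciprocals of $L,\mu,\varepsilon,\sigma_0$ and of the nonzero entries of $J$, in absolute value.

**Theorem 1 (Linear convergence).** Suppose Assumptions 1 and 2 hold, $\|y\|\le W^{O(1)}$, and a row hierarchy with overhead $Q\le W$ is available. Let $\hat x$ solve (SUB). For suitable $\Delta=W^{O(1)}$ and $I=O(\log W)$, Algorithm 1 returns $x$ with $\mathbb E\|x-\hat x\|^2\le\varepsilon^2$. It uses $O(n\log W)$ gradient evaluations and expected time $O(MQ^{O(1)}\log^2W)$.

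**Theorem 2 (Hierarchies).** Under Assumptions 1 and 2 and for $\|y\|\le W^{O(1)}$, the base rows of Algorithm 1 admit a row hierarchy with $Q=M^{o(1)}$ whenever $h$ is pairwise, or narrow of width $M^{o(1)}$.

**Theorem 3 (Total complexity).** Suppose Assumptions 1 and 2 hold and $h$ is pairwise, or narrow of width $M^{o(1)}$. With probability at least $1-1/W$, iteration (2) with Algorithm 1 returns $x$ satisfying $\|x-x^\star\|\le\varepsilon$ and $\mathcal P(x)-\mathcal P(x^\star)\le\varepsilon$, where $x^\star$ solves (OPT). It uses $O\big((n+\sqrt{n\kappa})\log^2W\big)$ gradient evaluations and expected time

$$(S+N)^{1+o(1)}\Big(1+\sqrt{\kappa/n}\Big).$$

### 4.1 Discussion

**Almost linear time.** For logistic regression with examples of bounded norm and $\mu=1/n$, we have $\kappa=O(n)$. With an overlapping group lasso penalty, this is the model in the experiments of Pedregosa et al. (2019). Theorem 3 solves it in almost linear time for every family of groups.

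**Gradient complexity.** The number of gradient evaluations matches, up to logarithms, the worst-case lower bound for $h=0$ (Woodworth and Srebro, 2016).

**Limitations.** The subpolynomial factors are large, and we report no experiments. We do not analyze finite precision. The results concern a new algorithm and do not settle the rate of VR-TOS itself. They do not cover the hinge loss, the nuclear norm, or isotropic total variation on general grids.

## 5 Future work

It is open whether the overhead can be made polylogarithmic. Theorem 1 applies to every penalty of the form (1), so any further row hierarchy gives a further solver. Isotropic total variation is the natural next case.

---

# Supplementary material

**Outline.** Appendix A collects basic tools. Appendix B proves Theorem 1 and deduces Theorem 3. Appendices C and D prove Theorem 2 for narrow and pairwise penalties.

## Appendix A Basic definitions and properties

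A closed convex $C^3$ function with open domain is *self-concordant* if $|f'''|\le2(f'')^{3/2}$ along every line. Sums preserve this property, and a bounded domain implies a positive definite Hessian.

**Lemma 1** (Nesterov, 2004, §4.1). Let $f$ be self-concordant with positive definite Hessian, and take norms at $\bar z$.

- If $r=\|z-\bar z\|_{\bar z}<1$, then $z\in\operatorname{dom}f$ and $\|\nabla f(z)-\nabla f(\bar z)\|_{\bar z}^*\le r/(1-r)$.
- If $\|\nabla f(\bar z)\|^*_{\bar z}\le1/2$, then $f(\bar z)-\inf f\le1/4$.

**Lemma 2.** Every $f_e$ is self-concordant with positive definite Hessian.

*Proof.* It suffices to check the inequality for $\beta+\theta e^\beta$, where $\beta=-\log\sigma$. Along a line, $\beta''=\beta'^2+w$ and $\beta'''=2\beta'^3+3\beta'w$, with $w=-\sigma''/\sigma\ge0$.

If $\beta''=0$, all three derivatives vanish. Otherwise scale the line so that $\beta''=1$. Then $\xi=|\beta'|\le1$ and $|\beta'''|\le2$. With $a=\theta e^\beta$, the second derivative of $\beta+\theta e^\beta$ is $1+a(1+\xi^2)$. The third is at most, in absolute value,
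$$2+a(2+3\xi+\xi^3)\le2+3a(1+\xi^2)\le2\big(1+a(1+\xi^2)\big)^{3/2}.$$
The first inequality is $(1-\xi)^3\ge0$. ∎

**Lemma 3 (Barycentric spanner).** Given $\ell$ rows and a set of at most $r-1$ variables, call a combination *admissible* if it depends only on those variables. In time polynomial in the size of the rows, one can find at most $r$ admissible combinations that span every admissible one with coefficients in $[-4,4]$.

*Proof.* The admissible coefficient vectors form the intersection $\mathcal K$ of a subspace with the unit $\ell_1$ ball. Within the subspace, $\mathcal K$ lies between Euclidean balls of radii $\ell^{-1/2}$ and $1$. The ellipsoid method therefore maximizes any linear function over $\mathcal K$ within a factor two in polynomial time.

The map from this subspace to affine functions has rank $r'\le r$. Take determinants after orthogonal projection onto the complement of its kernel. Start from an orthonormal basis of that complement, scaled by $\ell^{-1/2}$. For each position, approximately maximize the determinant over $\mathcal K$, and swap if its absolute value at least doubles. It starts at $\ell^{-r'/2}$ and never exceeds one, so there are $O(r\log\ell)$ swaps. At termination, Cramer's rule gives the bound. ∎

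## Appendix B Complexity analysis

Put $G_i(w)=\varphi_i(w)+\varphi_i^*(\alpha_i)-\langle\alpha_i,w\rangle$. This function is nonnegative and $1$-smooth, so

$$\|\nabla G_i\|^2\le2G_i,\qquad G_i(w)\le2G_i(w')+\|(w-w')_{S_i}\|^2.\tag{4}$$

Expanding the square gives, for every state and every $w$,

$$F(w)+\mathcal D=\sum_iG_i(w)+\big[h(w)-\langle u,Kw-c\rangle\big]+\tfrac12\|w-x\|^2.\tag{5}$$

The three terms are nonnegative. The optimality condition at $\hat x$ supplies a state for which all three vanish at $w=\hat x$. Hence $\min\mathcal D=-F(\hat x)$ and

$$\tfrac12\|x-\hat x\|^2\le\mathcal D-\min\mathcal D\le V.\tag{6}$$

Taking $w=y$ in (5) shows that we may use $\Delta=W^{O(1)}$. Set $\Lambda=1+\log(1/\theta)$.

**Lemma 4 (Moves).** Before every move and every stochastic step, $\|z_e-\bar z_e\|_e\le\delta$ for all $e$. A move preserves feasibility and decreases $V$ by at least $4\delta^2t$. The threshold rule triggers $O(Q^3)$ operations per move, amortized.

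*Proof.* At most $2Q(Q+1)\le4Q^2$ rows contribute to $z_e-\bar z_e$. Each contributes norm at most $\delta/(4Q^2)$, which proves the first claim. A refresh is consistent with this representation: all rows above the old base rows have scalar zero, so later pushes cannot reach those base rows.

During a move, each block stays within $2\delta$ of its copy. By Lemma 1 it stays feasible, and its gradient is within $4\delta$ of the stored one. By (3), $V/t$ changes by at most $-\delta\nu+4\delta^2=-4\delta^2$.

Finally, consider the sum over rows of $(1+\text{layer})\,|\text{pending scalar}|$. A move adds at most $(Q+1)\delta$ to it. No push or refresh increases it, and each triggered one removes at least $\delta/(4Q^2)$. ∎

**Lemma 5 (Stochastic step).** Steps 2 and 3 change $V$ by at most $-G_i(\bar x)/4+s_it/8$.

*Proof.* Let $a=\nabla\varphi_i(\bar x)-\alpha_i=\nabla G_i(\bar x)$. Since $\varphi_i^*$ is $1$-strongly convex,
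$$\varphi_i^*(\alpha_i^+)-\varphi_i^*(\alpha_i)\le\tfrac12\big[\varphi_i^*(\nabla\varphi_i(\bar x))-\varphi_i^*(\alpha_i)\big]-\tfrac18\|a\|^2 .$$
The bracket equals $\langle\bar x,a\rangle-G_i(\bar x)$. The term $\frac12\|x\|^2$ changes by $-\frac12\langle x,a\rangle+\frac18\|a\|^2$. So $V$ changes by at most $-\frac12G_i(\bar x)+\frac12\langle\bar x-x,a\rangle$.

Lemma 4 gives $\|\bar x-x\|_\infty\le\sqrt t/2$. The last term is therefore at most $\|a\|^2/8+s_it/8$, and (4) concludes the proof. ∎

**Lemma 6 (Certificate).** If $|C|<1$, then $V\le2\sum_iG_i(\bar x)+5M\Lambda t$.

*Proof.* By Definition 1, some $\pi$ makes every base row at most $Q$ in absolute value. Put $\tilde f_e=f_e-\langle\cdot,\nu B_e\pi\rangle$. The orthonormal generators give
$$\|\nabla\tilde f_e(\bar z_e)\|_e^*\le\nu Q^{3/2}\le\tfrac12 .$$
By Lemmas 1 and 4, $\tilde f_e(z_e)-\inf\tilde f_e\le\frac14+\delta(\frac12+4\delta)\le\frac12$.

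Let $w$ be the non-auxiliary part of $t\nu\pi$. For the coordinate blocks, the displayed bound reads $\|w-\bar x\|_\infty\le\sqrt t/2$. On all states, the linear constraints give
$$V=\sum_i\big[\varphi_i^*(\alpha_i)-\langle\alpha_i,w\rangle\big]+t\sum_e\tilde f_e(z_e)+\text{const}.$$
Bounding each term below by its infimum and using (4),
$$V-\inf V\le\sum_iG_i(w)+\frac{Nt}2\le2\sum_iG_i(\bar x)+\frac{St}4+\frac{Nt}2 .$$

To bound $\inf V$, mix a minimizer of $\mathcal D$ with the initial state, giving the latter weight $2^{-I}$. The dual gap of the mixture is at most $2^{-I}\Delta\le t$. By concavity every $\sigma$ is at least $\theta$ there. Thus $\inf V\le t+3m\Lambda t\le4N\Lambda t$. ∎

**Proof of Theorem 1.** By Lemmas 5 and 6, each stochastic step satisfies, conditionally on the past,
$$\mathbb E\,V^+-6M\Lambda t\le\Big(1-\frac1{8n}\Big)(V-6M\Lambda t).$$
Moves only decrease $V$. Over one stage, therefore,
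$$\mathbb EV_{\rm end}\le\tfrac14\mathbb EV_{\rm start}+6M\Lambda t.$$
Initially $V\le4M\Lambda\Delta$, and halving $t$ does not increase $V$. By induction, every stage has $\mathbb EV_{\rm start}\le24M\Lambda t$ and $\mathbb EV_{\rm end}\le12M\Lambda t$. Since $\Lambda=O(I+\log W)$, (6) gives the accuracy with $I=O(\log W)$.

In one stage, the positive increments of $V$ have expected sum at most $12St/8$. As $V\ge0$, Lemma 4 bounds the expected number of moves by $O(M\Lambda/\delta^2)$. The stochastic steps cause $12S$ refreshes in expectation. Each operation has amortized cost $Q^{O(1)}$, which gives the running time. ∎

**Lemma 7 (Magnitudes).** Throughout Algorithm 1, the coefficients and constant terms of the base rows are at most $W^{O(1)}$ in absolute value. Every generator has Euclidean norm at least $W^{-O(1)}$.

*Proof.* By Lemmas 4 and 5, $V\le4M\Lambda\Delta+3nS\Delta=W^{O(1)}$ deterministically. Then (6) bounds $x$, and $t\theta/\sigma\le V$ gives $\sigma\ge W^{-O(1)}$. Base rows are only formed when $\bar z_e=z_e$, so their gradients and Hessians are at most $W^{O(1)}$.

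The Hessian of a penalty block is at least $W^{-O(1)}$, because its unit ball around $\bar z_e$ lies in $\mathcal U_j$ by Lemma 1. The Hessian of a coordinate block is $1/t$. ∎

**Proof of Theorem 3.** The Moreau envelope $\mathcal P_\gamma$ has minimizer $x^\star$. It is $1/\gamma$-smooth and $\mu'$-strongly convex, with $\mu'=\mu/(1+\gamma\mu)=q^2/\gamma$. With exact proximal steps, (2) is Nesterov's method on $\mathcal P_\gamma$, and each step contracts
$$\mathcal E=\mathcal P_\gamma(x)-\mathcal P_\gamma(x^\star)+\frac{\mu'}2\|v-x^\star\|^2$$
by the factor $1-q$ (Bansal and Gupta, 2019).

The square root of $\mathcal P_\gamma-\mathcal P_\gamma(x^\star)$ is $(2\gamma)^{-1/2}$-Lipschitz. An error $\varepsilon'$ in $x^+$ causes an error $\varepsilon'/q$ in $v^+$. Hence
$$\sqrt{\mathcal E^+}\le(1-q/2)\sqrt{\mathcal E}+\varepsilon'/\sqrt\gamma .$$
So $O(q^{-1}\log W)$ steps with $\varepsilon'=W^{-O(1)}$ reach any prescribed distance $W^{-O(1)}$ from $x^\star$. This also bounds the objective error, since $\mathcal P$ is $W^{O(1)}$-Lipschitz near $x^\star$.

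Apply Theorems 1 and 2 with a sufficiently small accuracy $W^{-O(1)}$. By Markov's inequality and a union bound, all errors are at most $\varepsilon'$ with probability at least $1-1/W$. On this event every $y$ has norm at most $W^{O(1)}$. We halt if that bound is violated, so the bounds on work hold unconditionally. ∎

## Appendix C Narrow penalties

A tree decomposition with bags of size $\tau$ can be made binary, with depth $O(\log N)$ and bags of size $3\tau$, in time $N\tau^{O(1)}$ (Bodlaender and Hagerup, 1998). Attach each block as a leaf below a bag containing its nodes, using balanced binary trees of copies of that bag. Add a root with an empty bag.

Keep only the root, the leaves and every $\ell$-th level. The resulting tree has degree at most $3^\ell$ and height $H=O(1+\log N/\ell)$.

A leaf stores the base rows of its block. An internal vertex stores the output of Lemma 3 for its children's rows and the variables of its bag. This is at most $r=3\tau+1$ rows.

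We claim that a combination of base rows below a vertex $a$, if it depends only on the bag of $a$, equals $(4r)^{\mathrm{height}(a)}$ times a combination of the rows of $a$. Consider a variable that occurs below a child $a'$ but not in the bag of $a'$. It occurs neither in the bag of $a$ nor below another child. So the part of the combination below $a'$ depends only on the bag of $a'$. Induction and Lemma 3 prove the claim.

At the root, Lemma 3 yields one constant row $C$, possibly zero, and $\mathrm{val}\le(4r)^H|C|$. An update recomputes one path to the root, in time $H(3^\ell r)^{O(1)}$. At most $rH$ rows lie above any base row. Choosing $\ell=\lceil\sqrt{\log N\log r}\rceil$ gives
$$Q=r^{O(1)}\exp\big(O(\sqrt{\log N\log r})\big)=M^{o(1)}.\qquad∎$$

## Appendix D Pairwise penalties

Call a system of rows *grounded* if:

- every row has at most two variables;
- all coefficients and constants are at most $U$ in absolute value;
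- every variable $v$ has a designated *ground row* $a\pi_v+g$ with $|a|\ge1/U$.

By Lemma 7 and the definition of a pairwise penalty, the base rows are grounded with $M\le U=W^{O(1)}$. The ground rows come from the coordinate generators.

In this appendix, $N=O(M)$ bounds the number of rows present, and an update inserts or deletes a single row. A ground row is inserted before any other row with its variable, and before the ground row it replaces is deleted. Write $\mathrm{val}^+=\max\{1,\mathrm{val}\}$.

We use two published results.

**Fact A** (Megiddo, 1983). The maximum of a variable over a system of linear inequalities with two variables per inequality can be computed in strongly polynomial time.

**Fact B** (Kyng et al., 2024). For an unweighted undirected graph of size $M^{O(1)}$ under polynomially many edge insertions and deletions, a deterministic structure answers distance and path queries with approximation factor $M^{o(1)}$. It takes time $M^{o(1)}$ per initial vertex, update, query and reported edge.

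Thus, for some $\Gamma_0=M^{o(1)}$, a query on $\bar n$ vertices either certifies distance greater than $2\log_2\bar n$ or returns a path with at most $\Gamma_0$ edges.

**Proposition 1.** There is $\Gamma=M^{o(1)}$ with the following property for all $2\le k\le N$. During $D=\lceil N/k\rceil$ adaptive updates of a grounded system $\mathcal R$, one can maintain a grounded system $\mathcal H$ such that
$$\mathrm{val}^+(\mathcal R)\le\Gamma\,\mathrm{val}^+(\mathcal H).$$
Each row of $\mathcal H$ is a combination of $k^{O(1)}$ current rows of $\mathcal R$. With probability at least $1/2$:

- **(a)** at most $\Gamma N/k$ rows are ever inserted into $\mathcal H$;
- **(b)** each row of $\mathcal R$ is used by at most $\Gamma$ of them.

As long as (a) and (b) hold, the total time is $Nk^{O(1)}M^{o(1)}$.

The proof eliminates most variables (D.1–D.3) and then discards most of the resulting rows (D.4–D.5).

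### D.1 Terminals and routes

We maintain a growing set $T$ of *terminals*. The other variables are *free*. Before a row is inserted or deleted, its variables are made terminals. Hence a row containing a free variable is an initial row and is still present.

Let $\rho$ be the largest nonnegative vector that vanishes on $T$ and satisfies

$$|a|\rho_u\le1+|b|\rho_v\tag{7}$$

for every row $a\pi_u+b\pi_v+g$, read in both orders. For a row with one variable, take $b=0$. This vector exists because the solutions are bounded by the ground rows and closed under coordinatewise maxima. By maximality, every free $u$ has a row for which (7) is tight. So $1/U\le\rho_u\le U$. Enlarging $T$ only decreases $\rho$.

A *walk* from $u=v_0$ uses rows $R_i=a_i\pi_{v_i}+b_i\pi_{v_{i+1}}+g_i$ with $a_i\ne0$, and stops if $b_i=0$. Put $\beta_0=1$, $d_i=\beta_i/a_i$ and $\beta_{i+1}=-b_id_i$. Then

$$\pi_u=\sum_{l<i}d_lR_l(\pi)+\beta_i\pi_{v_i}+\text{const},\qquad \rho_u\le\sum_{l<i}|d_l|+|\beta_i|\rho_{v_i}.\tag{8}$$

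The *cost* of the walk is $\sum_l|d_l|$.

Choose one tight row at every free variable and follow these rows from $u$. Equality holds in (8). The walk reaches a terminal, stops at a one-variable row, or enters a cycle on which $\beta_i\to0$ geometrically. In each case its total cost is $\rho_u$.

A *route* is any walk of one of these three kinds that uses one row per variable and has cost $\rho_u$. Every row of a route is tight, since the inequalities behind (8) sum to an equality.

**Initial terminals.** Let $\mathcal N(u)$ list the $k$ variables that are cheapest to reach from $u$ by walks of at most $k$ rows in the initial system. It includes $u$. If fewer than $k$ are reachable, it is the whole connected component.

The cost of reaching a target through a neighbor is an increasing function of that neighbor's cost. Hence $k$ Bellman–Ford rounds, keeping $k$ targets per variable, compute all lists in time $Nk^{O(1)}$.

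The initial $T$ consists of the variables occurring in more than $k$ rows, together with a greedy hitting set for the lists of size $k$. It has size $O(D\log U)$.

**Lemma 8 (Locality).** A route from $u$ has fewer than $k$ distinct free variables, all in $\mathcal N(u)$. Making $z$ a terminal changes $\rho_u$ only if $z\in\mathcal N(u)$. Each $\rho_u$, with a route, can be maintained using at most $k$ recomputations of cost $k^{O(1)}$.

*Proof.* By (8), a walk from $u$ to a terminal costs at least $\rho_u$. A list of size $k$ contains a terminal. So every variable reached within $k$ rows at cost below $\rho_u$ belongs to $\mathcal N(u)$.

The free variables of a route are reached at cost below $\rho_u$. If there were $k$ of them, the first $k$ would fill the list and leave no room for its terminal. This proves the first claim.

If adding $z$ lowers $\rho_u$, the new route must end at $z$, since otherwise (8) would bound the old $\rho_u$ by its cost. It reaches $z$ within $k$ rows at cost below the old $\rho_u$. So $z\in\mathcal N(u)$.

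To compute $\rho_u$, keep the inequalities (7) whose left variable is free and in $\mathcal N(u)$, and whose right variable, if any, is in $\mathcal N(u)\cup T$. There are $k^{O(1)}$ of them. Fact A gives their largest solution $\tilde\rho\ge\rho$. They include the inequalities along a route, so $\tilde\rho_u=\rho_u$. Following rows tight for $\tilde\rho$ then gives a route. It remains a route until a member of $\mathcal N(u)$ becomes a terminal. ∎

### D.2 Lengths and anchors

A row with two free variables is a *link*. Give it length $1/\max\{|a|\rho_u,|b|\rho_v\}$. Let $\mathrm{dist}$ be the resulting path metric on free variables, and let $B(w)$ be the ball of radius $1/4$ around $w$.

**Lemma 9 (Halving).** Enlarge $T$ to $T'$, and let $\rho'$ be the new vector. Then $\rho'_u/\rho_u\le2\,\mathrm{dist}(u,T'\setminus T)$ for every previously free $u$, in the old metric. In particular, $B(w)\subseteq\mathcal N(w)$.

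*Proof.* Put $\xi=\rho'/\rho\in[0,1]$. For a link, let $A=\max\{|a|\rho_u,|b|\rho_v\}$. By (7), $|a|\rho_u\ge A-1$. Applying (7) to $\rho'$ gives $(A-1)\xi_u\le1+A\xi_v$, so $\xi_u\le\xi_v+2/A$. Sum along a path.

For the last claim, making any $u\in B(w)$ a terminal would at least halve $\rho_w$. Now apply Lemma 8. ∎

For each free $u$, follow its route until the first of these events:

- It ends.
- $|\beta_i|\le\rho_u/U$. Then cancel $\beta_i\pi_{v_i}$ using the ground row of $v_i$.
- A variable repeats. Then sum the geometric series around the cycle.

The coefficients used have absolute sum at most $2\rho_u$. By (8), we obtain a combination
$$A_u(\pi)=\frac{\pi_u-r_u(\pi)}{2\rho_u},$$
where $r_u$ is affine in at most one terminal. We call $A_u$ the *anchor* of $u$.

Along the route, $|\beta_l|\rho_{v_l}/\rho_u$ starts at one and is multiplied by $1-\text{length}$ at each link. It is at least $U^{-2}$ before the last step. So the part of the route used has length $O(\log U)$. Its free variables therefore lie within distance $1/4$ of $O(\log U)$ of them, which we call the *centers* of the anchor.

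### D.3 Eliminating the free variables

For each free $w$, let $\mathcal L_w$ consist of the rows containing a variable of $B(w)$, together with the anchors of all free variables in those rows. It has $k^{O(1)}$ members. Call a member with exactly one free variable a *stub*. All others are links.

For every set of at most two stubs, apply Lemma 3 to these stubs and all links of $\mathcal L_w$, keeping only the terminals in the stubs. This gives at most three rows on at most two terminals. These rows are the *candidates of $w$*. Every row of $\mathcal R$ with no free variable is also a candidate.

We recompute the candidates of $w$ whenever their data change. By Lemmas 8 and 9, this happens $k^{O(1)}$ times. So at most $\bar C=Nk^{O(1)}$ candidates are ever created, in time $Nk^{O(1)}$.

**Lemma 10 (Extension).** Suppose some values of the terminals make all current candidates at most $s$ in absolute value. Then $\mathrm{val}(\mathcal R)=O(s\log N)$.

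*Proof.* Fix these values.

*Local solutions.* By duality, the optimal value of $\mathcal L_w$ is attained by a combination that cancels its free variables. Every such combination is a sign-consistent sum of minimal dependencies, so we may take it to be minimal.

A minimal dependency on $j$ free variables is connected and has at most $j+1$ rows. It contains at least $j-1$ links, hence at most two stubs. By Lemma 3, its value is at most $12s$. So there is an assignment $\pi^w$ of the free variables of $\mathcal L_w$ such that

$$|R(\pi^w)|\le12s\quad(R\in\mathcal L_w),\qquad|\pi^w_u-r_u|\le24s\rho_u .$$

*Partition of unity.* Let $\lambda=4\log(N+1)$ and define
$$\omega_w(u)=e^{\lambda(1/4-\mathrm{dist}(u,w))_+}-1,\qquad\Omega(u)=\sum_w\omega_w(u),\qquad\chi_w(u)=\frac{\omega_w(u)}{\Omega(u)}.$$
Then $\chi_w$ is supported in $B(w)$, and $\Omega(u)\ge\omega_u(u)=N$. If $\ell=\mathrm{dist}(u,v)\le1/\lambda$, then
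$$\sum_w|\omega_w(u)-\omega_w(v)|\le2\lambda\ell\,(\Omega(u)+N)\le4\lambda\ell\,\Omega(u).$$
Hence $\sum_w|\chi_w(u)-\chi_w(v)|\le8\lambda\ell$. For $\ell>1/\lambda$ this bound is trivial.

*Gluing.* Set $\pi_u=\sum_w\chi_w(u)\pi_u^w$. A row with at most one free variable is then bounded by $12s$. For a link $R=a\pi_u+b\pi_v+g$,
$$R(\pi)=\sum_w\chi_w(u)R(\pi^w)+b\sum_w\big(\chi_w(v)-\chi_w(u)\big)(\pi_v^w-r_v).$$
Only those $w$ with $R\in\mathcal L_w$ contribute. Since $|b|\rho_v\,\mathrm{dist}(u,v)\le1$, we get $|R(\pi)|\le12s+192\lambda s$. ∎

### D.4 Selecting rows

The system $\mathcal H$ consists of the ground rows of the terminals and of *selected* candidates. A selected row stays in $\mathcal H$, even when it is no longer a current candidate, until a row that it uses is deleted from $\mathcal R$. Call a coefficient *negligible* if it is at most $U^{-2}$ in absolute value.

We keep a graph, with the structure of Fact B, whose vertices are pairs (terminal, integer). A row $a\pi_v+b\pi_w+g$ with no negligible coefficient corresponds to the edge between
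$$\big(v,\lfloor\log_{1+1/\Gamma_0}|a|\rfloor\big)\quad\text{and}\quad\big(w,\lfloor\log_{1+1/\Gamma_0}|b|\rfloor\big).$$
We also keep *slots* indexed by pairs (terminal, integer), each empty or holding one *representative*.

Each new candidate $R$ is queued. If it is still current when its turn comes, it is *examined* as follows.

1. If $R$ corresponds to an edge, query its endpoints. If they are certified to be far apart, select $R$, insert the edge and stop. Otherwise, cancel one variable of $R$ along the returned path. The multipliers are at most $(1+1/\Gamma_0)^{\Gamma_0}<3$ in absolute value, and the *remainder* has at most one variable. If $R$ does not correspond to an edge, the path is empty and the remainder is $R$.
2. If the remainder has a non-negligible coefficient $a$ at $v$, inspect slot $(v,\lfloor\log_2|a|\rfloor)$. If the slot is empty, select $R$, store the remainder as its representative, remove the path's edges from the graph and stop. Otherwise, cancel the coefficient using the representative, with a multiplier at most $2$ in absolute value.
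3. What is left is a constant $C_R$ plus $O(1)$ negligible terms. Put $R$ in a heap with key $|C_R|$. It leaves the heap when it is selected, requeued or no longer current.

An edge or representative is withdrawn after $\vartheta=\lceil\bar C/D\rceil$ uses. Withdrawal, like the removal in step 2, leaves the underlying rows in $\mathcal H$.

When a selected row leaves $\mathcal H$, withdraw its edge and any representative built from it. Requeue the current unselected candidates that used either.

**The coin.** After every selection, toss a fresh coin with heads probability $1/c_0$, where $c_0$ is chosen below. On heads, if the selected row is a candidate of $w$, make terminals of $w$ and of the centers of its at most two anchors. Then update the candidates.

**Closing an update.** When the queue is empty, select the top of the heap, if there is one. If its coin shows heads, empty the queue again and repeat.

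**Correctness.** Suppose $\pi$ makes every row of $\mathcal H$ at most $s$ in absolute value, with $s\ge1$. The ground rows give $|\pi_v|\le2U^2s$ for $v\in T$. So each negligible term is at most $2s$.

A representative is a sum of at most $\Gamma_0+1$ rows of $\mathcal H$ with bounded multipliers. Every row in the heap therefore satisfies $|R(\pi)-C_R|=O(\Gamma_0s)$. The last row selected had the largest key and lies in $\mathcal H$, so all keys are $O(\Gamma_0s)$.

Thus all current candidates are $O(\Gamma_0s)$ at $\pi$. Lemma 10 gives
$$\mathrm{val}^+(\mathcal R)=O(\Gamma_0\log N)\,\mathrm{val}^+(\mathcal H).$$

### D.5 Counting

**Proof of (b).** Fix an initial row. Suppose a candidate of some $w$ that uses this row is selected, and the coin shows heads. The row contains a free variable that lies in $B(w)$ or within distance $1/4$ of a center. By Lemma 9, the value of $\rho$ at that variable is at least halved.

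Since free variables have $\rho\in[1/U,U]$, this can happen at most $j_0=O(\log U)$ times. The coins are fresh, so even for adaptive updates, $\ell$ such selections produce at most $j_0$ heads with probability at most $\exp(j_0-\ell/(2c_0))$.

A row can also enter $\mathcal H$ as itself, at most twice, and this is the only way an inserted row is used. By a union bound, with probability at least $3/4$ every row is used $O(c_0\log U)$ times.

**Proof of (a).** At any moment, let $Z$ count selections, $Y$ heads, $X$ selected rows that have left $\mathcal H$, and $E$ examinations.

A selected row serves as at most one edge. It belongs to at most one representative, because step 2 removes the path's edges. Hence $E\le\bar C+2\vartheta X$, and $E/\vartheta\le D+2X$. There are three kinds of selection.

- *Step 2.* Each fills an empty slot, and there are $O(\log U)$ slots per terminal. Their number is $Z_2\le O(|T|\log U)+E/\vartheta+X$.
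- *Step 1.* The graph has no cycle of length at most $2\log_2\bar n$, so it has no subgraph of minimum degree three. It therefore holds $O(|T|\Gamma_0\log U)$ edges. At most $X+\Gamma_0E/\vartheta+\Gamma_0Z_2$ edges have left it.
- *Closing.* There are at most $D+1+Y$ of these.

Moreover, $|T|=O((D+Y)\log U)$. Altogether,
$$Z\le\Gamma_1(D+X+Y),\qquad\Gamma_1=O(\Gamma_0\log^2U),$$
where $\Gamma_1$ does not depend on $c_0$. Choose $c_0=4\Gamma_1$.

The process $\exp(Y-2Z/c_0)$ is a nonnegative supermartingale. So with probability at least $1-e^{-2}>3/4$, we have $Y\le2Z/c_0+2$ at all times. Then $Z\le2\Gamma_1(D+X+2)$.

On the event in (b), $X=O(Dc_0\log U)$. Both events hold with probability at least $1/2$, and then $Z+|T|=O(D\Gamma_1^2\log U)$. The ground rows add at most $|T|+D$ insertions. This proves (a) and (b) with $\Gamma=O(\Gamma_1^2\log U)$.

While (a) and (b) hold, there are $Nk^{O(1)}M^{o(1)}$ examinations, each of cost $k^{O(1)}M^{o(1)}$. This completes the proof of Proposition 1. ∎

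### D.6 Proof of Theorem 2 for pairwise penalties

Set
$$k=\big\lceil\Gamma^2\exp\big(\sqrt{\log M\log\Gamma}\big)\big\rceil=M^{o(1)}.$$
If $N\le k$, apply Lemma 3 with no variables after every update. This gives a constant row $C$ with $\mathrm{val}\le4|C|$.

Otherwise, run Proposition 1 in phases of $D$ updates, and apply the construction recursively to $\mathcal H$, which has at most $\Gamma N/k$ rows. If (a) or (b) is about to fail, start a new phase at once. Rows are always removed from the top layer downward, both at a deletion and at the end of a phase.

The recursion has depth $H=O(1+\sqrt{\log M/\log\Gamma})$, so $O(\Gamma)^H=M^{o(1)}$. Each derived row combines $k^{O(1)}$ rows. By (b), each base row has $O(\Gamma^H)$ rows above it. Chaining Proposition 1 gives $\mathrm{val}\le4\Gamma^H\max\{1,|C|\}$.

It remains to bound the time. Conditionally on the past, a phase fails with probability at most $1/2$. So $j$ updates require at most $2(1+j/D)$ phases in expectation. Let $(N+j)\,\mathcal T(N)$ bound their expected cost, including initialization. Then
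$$\mathcal T(N)\le k^{O(1)}M^{o(1)}+O(\Gamma)\,\mathcal T(\Gamma N/k),$$
which gives $\mathcal T(N)=M^{o(1)}$.

Replacing the base rows of one block takes $O(1)$ insertions and deletions. All four properties of Definition 1 therefore hold with $Q=M^{o(1)}$. ∎
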